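# Maximizing Influence without Submodularity: A Tight 1/2-Approximation for Star-Shaped Thresholds on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard guarantees for influence maximization rest on diminishing *marginal* returns: if every individual responds submodularly to its neighbors, then the spread of influence is submodular too. We show that diminishing *average* returns suffice for a constant factor. Consider the Linear Threshold model with independent thresholds whose distribution functions $D$ are *star-shaped*, meaning that $D(x)/x$ is non-increasing. Here the greedy algorithm has no constant guarantee. We give a randomized polynomial-time algorithm that, given access to the distributions, achieves a $(1/2-\varepsilon)$-approximation on every directed network. Any constant factor above $1/2$ for this class is NP-hard to achieve. For the larger class of all subadditive distribution functions, every constant factor is NP-hard.

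The algorithm follows from a local-to-global theorem for the general Threshold model. If each node can divide the credit for its activation among its active neighbors so that no share grows when more neighbors become active, then the influence of a seed set can be divided among the seeds in the same way. The proof is an exact expansion of the cascade over simple paths, valid on networks with cycles. For the same models, it yields a timing-independent rule for competing cascades with Price of Anarchy at most 2.

**Key words and phrases:** social networks, influence, approximation algorithms, threshold models, cross-monotone sharing, hardness of approximation

## 1 Introduction

Whether a new product or behavior takes hold in a population depends on how individuals respond to the choices of their peers. In Granovetter's account [12], each individual has a threshold, and adopts once the pressure from earlier adopters reaches it. The fate of an innovation then depends on the network and on the distribution of the thresholds.

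The *influence maximization problem*, posed by Domingos and Richardson [8], asks whom to target first. In the formulation of Kempe, Kleinberg, and Tardos [13], we choose a set $S$ of $k$ seeds to maximize the expected final number $\sigma(S)$ of adopters. They showed that with uniformly random thresholds, $\sigma$ is submodular and the greedy algorithm achieves a factor of $1-1/e-\varepsilon$. With fixed thresholds, they showed that the problem is NP-hard to approximate within $n^{1-\varepsilon}$. Mossel and Roch [16] extended the positive result to all submodular local responses, and hence to all concave threshold distribution functions.

The first question left open in the conclusion of [13] is how far tractability extends beyond these models. The evidence since then has been discouraging. A network can compose a local rule with itself many times, and so amplify a slight failure of submodularity into strong inapproximability [15, 20]. A positive result therefore needs a weaker property that survives composition with no loss at all, even around cycles.

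We identify such a property. Think of an adopter as dividing the credit for its decision among its active neighbors. We require that this can be done so that no neighbor's credit increases when others join. The marginal effect of one more neighbor may still rise, fall, or vanish.

### 1.1 Our results

We call a set function *attributable* if its value can be divided in this way, and we call the division a *credit rule* (Definition 2.1). Every monotone submodular function is attributable. So is the response of a Linear Threshold node whose threshold distribution function is star-shaped.

**Theorem 1.1.** *Consider the general Threshold model on any directed network, with attributable threshold functions whose credit rules can be evaluated in polynomial time. For every $\varepsilon>0$, a randomized polynomial-time algorithm approximates the maximum influence to within a factor of $1/2-\varepsilon$, with high probability. In particular, this holds for the Linear Threshold model with efficiently computable star-shaped threshold distributions, which may differ from node to node.*

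The guarantee does not depend on the degrees, the length of the cascade, or the number of non-submodular nodes. Its main ingredient is the following counterpart of the Mossel–Roch theorem.

**Theorem 1.2.** *On any directed network, if all threshold functions are attributable, then so is the influence function $\sigma$.*

We prove Theorem 1.2 in Section 3 by tracing each adoption back to a seed. An adopter credits one of the neighbors who *would have adopted without it*. That neighbor credits someone who would have adopted without either of them, and so on. The probability of each such trace has an exact product formula, in which every factor can only decrease as seeds are added. We call this the *tracing technique*.

In Section 5 we show that the factor $1/2$ is optimal, and that the next larger natural classes admit no constant factor.

**Theorem 1.3.** *For every $\varepsilon>0$, the following hold even on acyclic networks.*

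1. *There is a star-shaped distribution function $D$, within total variation distance $\varepsilon$ of uniform, such that approximating the maximum influence to within $1/2+\varepsilon$ is NP-hard when all thresholds are drawn from $D$.*
2. *There is a subadditive distribution function $D$ such that approximating it to within a factor of $\varepsilon$ is NP-hard when all thresholds are drawn from $D$.*
3. *In the general Threshold model with fractionally subadditive threshold functions, approximating it to within a factor of $\varepsilon$ is NP-hard.*

Concave distribution functions are star-shaped, and star-shaped ones are subadditive. The best guarantee that holds throughout each class is therefore determined, up to an arbitrarily small $\varepsilon$ and assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$:

| Threshold distribution functions | Best factor | Source |
|---|---|---|
| concave | $1-1/e$ | [9, 13, 16] |
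| star-shaped | $1/2$ | Theorems 1.1 and 1.3 |
| subadditive | no constant | Theorem 1.3 |

Finally, [13] also asks for a model of competition that does not depend on the timing of activations. Traces provide one for all attributable models, as we show in Section 6.

### 1.2 Related work

Li et al. [15] study threshold functions that are within a factor $1-\varepsilon$ of submodular. They prove strong hardness in general, and obtain a guarantee of $(1-\varepsilon)^{\ell}(1-1/e)$ when only $\ell$ nodes are non-submodular. Schoenebeck and Tao [20] prove polynomial inapproximability for every fixed rule under which the second active neighbor matters more than the first, with diminishing returns thereafter. They read this as a sharp threshold at submodularity. Their rules are not attributable, and Theorem 1.1 shows that submodularity can be given up in other directions. We know of no earlier constant guarantee, on arbitrary networks, for a class of threshold functions strictly containing the submodular ones.

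Chen [6] recently proved a local-to-global theorem for higher-order alternating differences, which strengthen submodularity. Our path formula extends the expansion of the uniform Linear Threshold model over simple paths [7, 13]. The successive removal of nodes along a path resembles Weitz's self-avoiding walk construction [23].

Credit rules are the cross-monotone sharing schemes of cooperative game theory [17, 21]. Agrawal et al. [1] used such schemes to bound correlation gaps. Closest to our setting, Goyal and Kearns [11] bound the Price of Anarchy by 4 in a model of two competing firms. For proportional choice between the firms, their hypothesis is exactly that the response divided by its argument is non-increasing, and they also attribute adoptions to seeds. Their model has an update schedule with fresh randomness at each update, and their couplings follow the schedule. Such a forward coupling would prove Theorem 1.2 on acyclic networks. The tracing technique is what handles cycles.

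The step from Theorem 1.2 to an algorithm uses known ideas: Vetta's factor-2 argument [22] and its extension to no-regret play [4, 19]. Bharathi et al. [3] applied Vetta's argument to competing cascades with explicit timing.

## 2 Models for the diffusion of an innovation

### 2.1 The general Threshold model

Let $V$ be a set of $n\ge 2$ nodes. Each node $v$ has a monotone *threshold function* $f_v:2^V\to[0,1]$, which depends only on the in-neighbors of $v$. It draws $\theta_v$ uniformly from $(0,1]$, independently of the other nodes. The seeds start out active. Any other node $v$ becomes active, and stays so, once the active set $X$ satisfies $f_v(X)\ge\theta_v$. The influence $\sigma(S)$ is the expected number of nodes that are active at the end. We allow $f_v(\emptyset)>0$, which represents spontaneous adoption.

In the *Linear Threshold model with distributions $D_v$*, node $v$ gives weight $b_{v,u}\ge0$ to each in-neighbor $u$. It becomes active when the weight $b_v(X)=\sum_{u\in X}b_{v,u}$ reaches a random threshold with distribution function $D_v$. This is the special case
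$$f_v(X)=D_v(b_v(X)).$$
As in [13, Section 2.1], the weights into a node may sum to more than 1.

A distribution function $D$ is *star-shaped* if $D(x)/x$ is non-increasing on $(0,\infty)$. It is *subadditive* if $D(x+y)\le D(x)+D(y)$ for all $x,y\ge 0$.

### 2.2 Attributable functions

We use an extra symbol $\bot$ to receive the credit for spontaneous adoption.

**Definition 2.1.** A monotone function $g:2^V\to\mathbb R_{\ge0}$ is *attributable* if there are numbers $\chi(u,X)\ge0$, for $X\subseteq V$ and $u\in X\cup\{\bot\}$, such that
$$\sum_{u\in X\cup\{\bot\}}\chi(u,X)=g(X), \tag{2.1}$$
$$\chi(u,X)\ge\chi(u,Y)\qquad\text{whenever } X\subseteq Y \text{ and } u\in X\cup\{\bot\}. \tag{2.2}$$
We call $\chi$ a *credit rule* for $g$.

**Lemma 2.2.** *Non-negative monotone submodular functions are attributable. So is $X\mapsto D(b(X))$, for non-negative weights $b$ and star-shaped $D$. In both cases, each credit can be computed from at most two function values.*

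*Proof.* For submodular $g$, fix an ordering of $V$, and let $X_{<u}$ consist of the members of $X$ that precede $u$. Set $\chi(\bot,X)=g(\emptyset)$ and $\chi(u,X)=g(X_{<u}\cup\{u\})-g(X_{<u})$. The sum in (2.1) telescopes, and (2.2) follows from submodularity.

In the second case, if $b(X)=0$, give all of $D(0)$ to $\bot$. Otherwise, set $\chi(\bot,X)=0$ and
$$\chi(u,X)=b_u\cdot\frac{D(b(X))}{b(X)} .$$
Then (2.1) is immediate, and (2.2) holds because $D(x)/x$ is non-increasing. □

Many star-shaped distributions are not concave. One example is a population of enthusiasts and skeptics, with half of the thresholds uniform on $[0,1/10]$ and half uniform on $[1/2,1]$.

Some S-shaped responses also qualify, if negative thresholds are read as spontaneous adoption. Suppose that $D$ has a smooth unimodal density with mode $\mu>0$. The derivative of $D(x)-xD'(x)$ is $-xD''(x)$, so $D$ is star-shaped exactly when $\mu D'(\mu)\le D(\mu)$. This covers normal distributions with mean at most $\sqrt{\pi/2}$ standard deviations, and logistic distributions with mean at most twice the scale.

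A function is *fractionally subadditive* if it is a maximum of non-negative additive functions. An attributable $g$ with $g(\emptyset)=0$ has this form, since $g(Y)\ge\sum_{u\in X\cap Y}\chi(u,X)$ for all $X$, with equality at $X=Y$. Among monotone functions vanishing on the empty set, the attributable ones thus lie between the submodular and the fractionally subadditive ones.

### 2.3 The failure of the greedy algorithm

Let $k\ge3$, and give every node the star-shaped distribution function
$$D(x)=\min\{2x,\ \max\{2/k,x\},\ 1\}.$$
Take nodes $o_1,\dots,o_k$ and an audience of $k^2$ nodes, each with an edge of weight $1/k$ from every $o_i$. If $j\ge1$ of the $o_i$ are seeded, each audience node adopts with probability $\max\{2,j\}/k$. Add $k$ isolated edges of weight 1.

The greedy algorithm first picks some $o_i$. After that, another $o_i$ or an audience node gains at most 1, while the tail of an isolated edge gains 2. The algorithm therefore ends with influence $4k-1$, whereas $\{o_1,\dots,o_k\}$ has influence $k^2+k$.

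## 3 The tracing technique

The obvious way to assign global credit is to apply each node's credit rule at the moment it becomes active. This does not satisfy (2.2). Suppose that $v$ adopts with probability $2/3$, $2/3$, or $1$ when one, two, or three neighbors are active, and divides the credit equally. If the influence of $u$ arrives after one other neighbor is active, then $u$ gets no credit for $v$. If it arrives after two others, then $u$ gets positive credit.

On an acyclic network, we could let every node wait for all of its in-neighbors to decide. With cycles there is no such order, so we use a different order for each trace.

### 3.1 Cascades with blocked nodes

Fix the thresholds. For disjoint $S,B\subseteq V$, let $A(S,B)$ be the final active set when $S$ is seeded and the nodes of $B$ are *blocked*, that is, never allowed to become active.

Equivalently, call a set $X$ *$B$-closed* if it contains every $v\notin B$ with $\theta_v\le f_v(X)$. By monotonicity of the $f_v$, the set $A(S,B)$ is the smallest $B$-closed set containing $S$. It does not depend on the thresholds of the nodes in $S\cup B$.

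**Lemma 3.1.** *For all thresholds, the following hold whenever the sets involved are defined.*

*(a) If $S\subseteq S'$ and $B\supseteq B'$, then $A(S,B)\subseteq A(S',B')$.*

*(b) If $Z\subseteq A(S,B)$, then $A(S\cup Z,B)=A(S,B)$.*

*(c) If $v\notin S\cup B$, then $v\in A(S,B)$ if and only if $\theta_v\le f_v\big(A(S,B\cup\{v\})\big)$.*

*Proof.* For (a), the set $A(S',B')$ contains $S$ and is $B$-closed. For (b), the set $A(S,B)$ contains $S\cup Z$ and is $B$-closed, and the reverse inclusion follows from (a).

For (c), let $Y=A(S,B\cup\{v\})\subseteq A(S,B)$. If $\theta_v\le f_v(Y)$, then $v\in A(S,B)$ by monotonicity of $f_v$. Otherwise $Y$ is $B$-closed, so $A(S,B)=Y$, and this set does not contain $v$. □

### 3.2 Traces and their distribution

Fix a credit rule $\chi_v$ for each $f_v$.

**Definition 3.2 (Trace).** Given the thresholds and a seed set $S$, the *trace* of an active node $v_0$ is the random sequence $v_0,v_1,\dots$ generated as follows. If $v_i\in S\cup\{\bot\}$, the trace stops, and $v_i$ is the *source* of $v_0$. Otherwise, let
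$$Y_i=A(S,\{v_0,\dots,v_i\}),$$
and choose $v_{i+1}=u\in Y_i\cup\{\bot\}$ with probability $\chi_{v_i}(u,Y_i)/f_{v_i}(Y_i)$.

A node $v_i$ on the trace lies in $A(S,\{v_0,\dots,v_{i-1}\})$. If it is not a seed, Lemma 3.1(c) gives
$$f_{v_i}(Y_i)\ge\theta_{v_i}>0 , \tag{3.1}$$
so by (2.1) the next step is well defined. Nodes already visited are blocked, so the trace never repeats a node and must stop. Every active node therefore has a source.

An *$S$-path* is a sequence $P=(v_0,\dots,v_\ell)$ with $\ell\ge 0$ and $v_0\in V$, in which $v_0,\dots,v_{\ell-1}$ are distinct nodes outside $S$ and $v_\ell\in S\cup\{\bot\}$. Let $W_S(P)$ be the probability that $v_0$ is active and has trace $P$. The probability is over both the thresholds and the choices of the trace.

**Lemma 3.3 (Path formula).** *For an $S$-path $P=(v_0,\dots,v_\ell)$ and $0\le i<\ell$, let*
$$X_i=A\big(S\cup\{v_{i+1},\dots,v_{\ell-1}\},\ \{v_0,\dots,v_i\}\big).$$
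*Then*
$$W_S(P)=\mathbb E\left[\prod_{i=0}^{\ell-1}\chi_{v_i}(v_{i+1},X_i)\right]. \tag{3.2}$$

*Proof.* For $\ell=0$ both sides equal 1, so let $\ell\ge1$. Each $v_{i+1}$ lies in $X_i\cup\{\bot\}$, so the right-hand side is defined. Write $Y_i=A(S,\{v_0,\dots,v_i\})$, and consider the events
$$\mathcal E=\{\theta_{v_i}\le f_{v_i}(Y_i)\text{ for all }i<\ell\},\qquad \mathcal E'=\{\theta_{v_i}\le f_{v_i}(X_i)\text{ for all }i<\ell\}.$$

We claim that on either event, $X_i=Y_i$ for all $i$. The proof is by downward induction on $i$. For $i=\ell-1$, the two definitions coincide. Suppose that $X_i=Y_i$ for some $i\ge1$. On either event we then have $\theta_{v_i}\le f_{v_i}(Y_i)$, so $v_i\in Y_{i-1}$ by Lemma 3.1(c). By Lemma 3.1(a), we also have
$$\{v_{i+1},\dots,v_{\ell-1}\}\subseteq X_i=Y_i\subseteq Y_{i-1}.$$
All the additional seeds in the definition of $X_{i-1}$ thus belong to $Y_{i-1}$, and Lemma 3.1(b) gives $X_{i-1}=Y_{i-1}$. This proves the claim, and it follows that $\mathcal E=\mathcal E'$.

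By (3.1), the trace $P$ can occur only on $\mathcal E$. On $\mathcal E$, the node $v_0$ is active by Lemma 3.1(c). Given the thresholds, its trace then equals $P$ with probability
$$\prod_{i=0}^{\ell-1}\frac{\chi_{v_i}(v_{i+1},X_i)}{f_{v_i}(X_i)}. \tag{3.3}$$

In the definition of each $X_i$, every one of $v_0,\dots,v_{\ell-1}$ is either seeded or blocked. The sets $X_i$ are therefore determined by the thresholds of the other nodes. Condition on those thresholds. Then (3.3) is a constant, and by independence, $\mathcal E'$ has probability $\prod_i f_{v_i}(X_i)$. The conditional probability of the trace $P$ is thus $\prod_i\chi_{v_i}(v_{i+1},X_i)$. This remains true if some $f_{v_i}(X_i)=0$, since both quantities then vanish. Taking expectations gives (3.2). □

For uniform thresholds and weights summing to at most 1, we have $\chi_v(u,X)=b_{v,u}$. Formula (3.2) then becomes the product of the weights along $P$, which is the probability that $P$ is live in the construction of [13, Theorem 4.6].

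### 3.3 From local to global

Let $c(u,S)$ be the expected number of active nodes with source $u$ when $S$ is seeded. We show that $c$ is a credit rule for $\sigma$.

*Proof of Theorem 1.2.* The function $\sigma$ is monotone by Lemma 3.1(a). Every active node has exactly one source in $S\cup\{\bot\}$, which gives (2.1).

For (2.2), let $S\subseteq S'$ and $u\in S\cup\{\bot\}$. By definition, $c(u,S)$ is the sum of $W_S(P)$ over all $S$-paths $P$ ending at $u$, and similarly for $S'$. Every $S'$-path $P$ ending at $u$ is also an $S$-path. For such a path and for all thresholds, Lemma 3.1(a) shows that each $X_i$ can only grow when $S$ is replaced by $S'$. By (2.2) for the local rules, each factor in (3.2) can only decrease. Hence $W_{S'}(P)\le W_S(P)$. Summing over $P$ gives $c(u,S')\le c(u,S)$. □

Summing only over paths that start at a given node shows that each node's activation probability is attributable. For this stronger conclusion, the hypothesis is also necessary: if the in-neighbors of $v$ can become active only by being seeded, then the activation probability of $v$, as a function of those seeds, is $f_v$.

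## 4 Approximation algorithm and analysis

The algorithm evaluates a potential seed by the credit it would receive. The next lemma shows that if $S$ is far from optimal, then the nodes of an optimal set would receive a large amount of credit.

**Lemma 4.1.** *For all $S,O\subseteq V$,*
$$\sum_{o\in O\setminus S}c(o,S\cup O)\ \ge\ \sigma(O)-\sigma(S).$$

*Proof.* By (2.1), the left-hand side equals $\sigma(S\cup O)-\sum_{u\in S\cup\{\bot\}}c(u,S\cup O)$. The first term is at least $\sigma(O)$. By (2.2), the subtracted sum is at most $\sum_{u\in S\cup\{\bot\}}c(u,S)=\sigma(S)$. □

We assign each of the $k$ seeds to a learner that seeks credit. The learners use the exponential weights algorithm, whose guarantee is as follows.

**Theorem 4.2** ([5, Theorem 2.2]). *Let $g^1,\dots,g^T\in[0,1]^V$ be arbitrary. Let $p^t$ be the distribution on $V$ with $p^t(u)$ proportional to $\exp\big(\sqrt{8\ln n/T}\,\sum_{\tau<t}g^\tau(u)\big)$. Then for every $u\in V$,*
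$$\sum_{t=1}^T\langle p^t,g^t\rangle\ \ge\ \sum_{t=1}^Tg^t(u)-\sqrt{(T\ln n)/2}.$$

**Algorithm 1** (Seeding by credit)

1. Let $T=\lceil\varepsilon^{-2}n^2\ln n\rceil$, and start $k$ copies of the exponential weights algorithm.
2. In each round $t=1,\dots,T$:
   - Each learner $i$ independently draws a node $s_i^t$ from its distribution $p_i^t$. Let $S^t=\{s_1^t,\dots,s_k^t\}$ and $S_{-i}^t=\{s_j^t:j\ne i\}$.
   - For each $i$ and each $u\notin S^t_{-i}$, draw fresh thresholds and a uniformly random node $v$. Set $g_i^t(u)=1$ if, under the seed set $S^t_{-i}\cup\{u\}$, the node $v$ is active and its trace ends at $u$. Set all other entries of $g_i^t$ to 0.
   - Give the vector $g_i^t$ to learner $i$.
3. Output $S^t$ for a uniformly random round $t$.

A trace requires at most $n+1$ simulations of the cascade, so the algorithm runs in polynomial time.

*Proof of Theorem 1.1.* Assume $\varepsilon\le1/2$. Let $O=\{o_1,\dots,o_k\}$ be an optimal set, so that $\sigma(O)\ge k$. Define
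$$\gamma_i^t(u)=\begin{cases}c(u,S^t_{-i}\cup\{u\})&\text{if }u\notin S^t_{-i},\\ 0&\text{otherwise.}\end{cases}$$
Given the earlier rounds and the nodes drawn in round $t$, the expectation of $n\,g_i^t(u)$ is $\gamma_i^t(u)$.

Given the earlier rounds, $s_i^t$ has distribution $p_i^t$ and is independent of $S_{-i}^t$. Therefore
$$n\,\mathbb E\sum_i\langle p_i^t,g_i^t\rangle=\mathbb E\sum_i\gamma_i^t(s_i^t)\le\mathbb E\,\sigma(S^t). \tag{4.1}$$
The inequality holds because the non-zero terms are credits $c(u,S^t)$ of distinct seeds $u$.

On the other hand, if $o_i\notin S^t$, then $\gamma_i^t(o_i)\ge c(o_i,S^t\cup O)$ by (2.2). Lemma 4.1 gives
$$n\,\mathbb E\sum_ig_i^t(o_i)\ge\sigma(O)-\mathbb E\,\sigma(S^t). \tag{4.2}$$

Apply Theorem 4.2 to learner $i$ with $u=o_i$. Sum over $i$, take expectations, and multiply by $n/T$. If $\bar\sigma$ denotes the expected influence of the output, then (4.1) and (4.2) yield
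$$\bar\sigma\ \ge\ \sigma(O)-\bar\sigma-kn\sqrt{\frac{\ln n}{2T}}\ \ge\ (1-\varepsilon)\sigma(O)-\bar\sigma .$$
Thus $\bar\sigma\ge\frac{1-\varepsilon}{2}\,\sigma(O)$.

The output $S$ has at most $k$ nodes, so $\sigma(O)-\sigma(S)\ge0$. By Markov's inequality, $\sigma(S)\ge(1/2-\varepsilon)\sigma(O)$ with probability at least $1-\frac{1+\varepsilon}{1+2\varepsilon}\ge\varepsilon/2$.

To succeed with probability $1-\delta$, run the algorithm $O(\varepsilon^{-1}\log(1/\delta))$ times. Estimate the influence of each output to within $1\pm\varepsilon$ by simulation, as in [13, Proposition 4.1], and keep the best. Rescaling $\varepsilon$ completes the proof. The statement about star-shaped distributions follows from Lemma 2.2. □

## 5 Inapproximability results

All three parts of Theorem 1.3 follow from one gap problem. In it, a good seed set can concentrate its effect on one of $r$ channels, while a bad one can exert only about a $1/r$ share on each.

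### 5.1 A gap problem

An instance consists of a set $C$ of *candidates*, a budget $k\ge 1$, a set $J$ of *tests*, and sets $C_{j,a,e}\subseteq C$ for each test $j\in J$, *channel* $a\in[r]$, and index $e\in[q]$. For $S\subseteq C$, let
$$x_{j,a}(S)=\frac1q\,\big|\{e\in[q]:S\cap C_{j,a,e}\ne\emptyset\}\big| .$$
We call $S$ *perfect* if every test $j$ has a channel $a$ with $x_{j,a}(S)=1$. A test $j$ is *quiet* under $S$ if $x_{j,a}(S)\le1/r+\gamma$ for all $a$. We call $S$ *flat* if all but a $\gamma$ fraction of the tests are quiet.

**Lemma 5.1.** *For every fixed integer $r\ge2$ and every $\gamma\in(0,1/2)$, it is NP-hard to distinguish instances having a perfect set of size $k$ from instances in which every set of size at most $k$ is flat.*

We reduce from LABEL COVER. An instance is a bipartite multigraph $(U,W,E)$, regular on each side, with label sets $\Sigma_U,\Sigma_W$ and a map $\pi_e:\Sigma_U\to\Sigma_W$ for each edge $e$. A labeling of the nodes satisfies $e=(u,w)$ if $\pi_e$ maps the label of $u$ to the label of $w$. The *value* of the instance is the largest fraction of edges that a labeling can satisfy. We write $E(w)$ for the set of edges at $w$, and $u_e$ for the endpoint of $e$ in $U$.

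**Theorem 5.2** ([2, 18]; see [9] for regularity). *For every $\delta\in(0,1)$, it is NP-hard to distinguish LABEL COVER instances of value 1 from those of value at most $\delta$, with label sets whose sizes depend only on $\delta$.*

We also need each neighborhood $E(w)$ to be a representative sample of $U$. We obtain this by padding with dummy questions, a device used in [10, 14].

**Lemma 5.3.** *For every fixed $m\ge 1$, Theorem 5.2 remains true for instances with the following property. For every $p:U\to[0,1]$, the average $\bar p(w)$ of $p(u_e)$ over $e\in E(w)$ has variance at most $1/m$, for uniformly random $w\in W$.*

*Proof.* Given an instance $(U_0,W,E_0)$, let $U=U_0^m$, with $m$-tuples of labels. Consider any edge $e_0=(u,w)$, any position $i\in[m]$, and any tuple whose $i$th entry is $u$. For each such triple, create an edge from the tuple to $w$, whose map applies $\pi_{e_0}$ to the $i$th label. The new instance is regular on each side, and value 1 is preserved.

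Fix the position $i$ and the other $m-1$ entries of the tuple. The corresponding edges form a copy of the old instance, and any new labeling induces a labeling of this copy. These copies partition the new edges, so the value does not increase.

Now let $p_i(u)$ be the average of $p$ over the tuples whose $i$th entry is $u$. For a uniformly random tuple $(u_1,\dots,u_m)$, the variables $p_i(u_i)-\mathbb Ep$ are the projections of $p-\mathbb Ep$ onto mutually orthogonal subspaces. Hence $\sum_i\operatorname{Var}p_i\le\operatorname{Var}p\le1$. By convexity, $g=\frac1m\sum_ip_i$ has variance at most $1/m$ on $U_0$. Finally, $\bar p(w)$ is the conditional expectation of $g(u)$ given $w$, for a uniformly random edge $(u,w)\in E_0$. So $\operatorname{Var}\bar p\le\operatorname{Var}g\le1/m$. □

*Proof of Lemma 5.1.* Take an instance from Lemma 5.3, with $\delta$ and $m$ to be fixed below. Let $C=U\times\Sigma_U$ and $k=|U|$. In the spirit of Feige's partition systems [9], the tests are all pairs $j=(w,h)$ with $w\in W$ and $h:\Sigma_W\to[r]$. Identify $[q]$ with $E(w)$, and let
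$$C_{(w,h),a,e}=\{(u_e,\lambda):h(\pi_e(\lambda))=a\}.$$
The construction has polynomial size.

A labeling that satisfies all edges gives a perfect set of size $k$. For the test $(w,h)$, the required channel is the image under $h$ of the label of $w$.

Suppose now that the value is at most $\delta$, and let $|S|\le k$. Write
$$L(u)=\{\lambda:(u,\lambda)\in S\},\qquad \Pi_e=\pi_e(L(u_e)).$$
The lists $L(u)$ have average size at most 1. Choose $w$ uniformly, and then $e,e'\in E(w)$ uniformly and independently. Let $\beta$ be the probability that $\Pi_e\cap\Pi_{e'}\ne\emptyset$. We claim that for every $\Lambda\ge1$,
$$\beta\le2/\Lambda+\Lambda^2\delta . \tag{5.1}$$

Both $u_e$ and $u_{e'}$ are uniform on $U$. So with probability at least $\beta-2/\Lambda$, the sets $\Pi_e$ and $\Pi_{e'}$ intersect and both lists have size at most $\Lambda$. Label each $u$ with a random member of $L(u)$. Independently, label each $w$ by choosing a random $e'\in E(w)$ and a random member of $\Pi_{e'}$. Use arbitrary labels where these sets are empty. This labeling satisfies at least a $(\beta-2/\Lambda)/\Lambda^2$ fraction of the edges in expectation, which proves (5.1).

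Fix a channel $a$, and write $x=x_{(w,h),a}(S)$ for uniformly random $w$ and $h$. Given $w$, the variable $x$ is the average over $e\in E(w)$ of the indicators of the events $a\in h(\Pi_e)$. Two such indicators are independent if $\Pi_e\cap\Pi_{e'}=\emptyset$. Hence
$$\mathbb E_w\operatorname{Var}_h(x)\le\beta .$$
Moreover, $\mathbb E_hx\le\bar p(w)$ for the function $p(u)=\min\{1,|L(u)|/r\}$, and $\mathbb E\,\bar p=\mathbb E\,p\le1/r$. Combining these facts with Lemma 5.3,
$$\mathbb E\,(x-1/r)_+\ \le\ \mathbb E\,|x-\mathbb E_hx|+\mathbb E\,|\bar p-\mathbb E\,\bar p|\ \le\ \sqrt{2/\Lambda+\Lambda^2\delta}+\sqrt{1/m}.$$

Choose $\Lambda$ and $m$ large, and then $\delta$ small, so that the right-hand side is at most $\gamma^2/r$. By Markov's inequality, $x>1/r+\gamma$ with probability at most $\gamma/r$. A union bound over the $r$ channels shows that $S$ is flat. □

### 5.2 From the gap problem to networks

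In our constructions, the candidates are nodes without incoming edges, and are active only if seeded. Certain nodes without outgoing edges are designated as *outputs*. For $S\subseteq C$, let $\phi(S)$ be the expected fraction of outputs that become active. The next lemma lets us ignore all other seeds and all other adopters.

**Lemma 5.4.** *Given such an acyclic network and a constant $\eta>0$, we can construct in polynomial time a number $N$ and an acyclic network containing $C$, using copies of the same threshold functions, such that*
$$\sigma(S)\ge N\phi(S)\ \text{ for all }S\subseteq C,\qquad\sigma(S)\le N\big(\phi(S\cap C)+\eta\big)\ \text{ for all }|S|\le k .$$

*Proof.* First replicate all outputs equally, until the number of other nodes is at most $\eta/2$ times the number of outputs. Then take $\lceil2k/\eta\rceil$ copies of the network that share the candidates and are otherwise disjoint. Let $N$ be the total number of outputs. The first inequality is immediate.

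For the second, the non-outputs contribute at most $\eta N/2$. At most $k$ copies contain a seed outside $C$, and their outputs contribute at most $\eta N/2$. In every other copy, the expected fraction of active outputs is $\phi(S\cap C)$. □

Suppose that $\phi\ge\phi_1$ on perfect sets and $\phi\le\phi_0$ on flat sets. If a perfect set of size $k$ exists, then an algorithm with ratio greater than
$$(\phi_0+\eta)/\phi_1 \tag{5.2}$$
must return a set $S$ for which $S\cap C$ is not flat. This can be checked in polynomial time, so by Lemma 5.1, achieving such a ratio is NP-hard.

Each construction has a *relay* node for every triple $(j,a,e)$, with edges of weight 1 from the candidates in $C_{j,a,e}$. Our distributions satisfy $D(0)=0$ and $D(1)=1$. Consequently, exactly an $x_{j,a}(S)$ fraction of the relays for $(j,a)$ become active.

### 5.3 Star-shaped distributions

*Proof of Theorem 1.3(1).* Let
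$$D(x)=\min\{rx,\ \max\{1/r,x\},\ 1\}.$$
This is the uniform distribution with its lowest $1/r$ of mass compressed into $[0,1/r^2]$. It is star-shaped, and its total variation distance from uniform is at most $1/r$.

Add a node $z$ with an edge of weight 1 from every candidate. For each pair $(j,a)$, add an output with an edge of weight $1/r^2$ from $z$ and edges of weight $1/q$ from the $q$ relays for $(j,a)$. Take $\gamma=\eta=1/r^2$.

Under a perfect set, $z$ is active. Each test has one output that is certain to become active, and its other outputs become active with probability at least $D(1/r^2)=1/r$. So we may take
$$\phi_1=\frac1r\Big(1+\frac{r-1}r\Big)=\frac{2r-1}{r^2}.$$

An output of a quiet test receives weight at most $1/r+2/r^2$, and becomes active with at most that probability. Allowing for the tests that are not quiet, we may take $\phi_0=1/r+3/r^2$. The ratio (5.2) is then $(r+4)/(2r-1)$, which tends to $1/2$ as $r$ grows. □

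### 5.4 Subadditive models

*Proof of Theorem 1.3(2).* Let $\kappa=1/(4r^4)$ and $s=1/r+\kappa$, and take $\gamma=\eta=\kappa$. Let $D$ spread mass $1/r$ uniformly over each of the intervals $[is,is+\kappa]$, for $i=0,\dots,r-1$. Thus
$$D(x)\le\frac1r\ \text{ for }x\le s,\qquad D(x)\ge\frac{i+1}r\ \text{ for }x\ge is+\kappa\quad(0\le i<r). \tag{5.3}$$
Since $(r-1)s+\kappa=1-1/r+r\kappa$, we have $D(x)=1$ for all $x\ge1-1/(2r)$.

To see that $D$ is subadditive, extend its density periodically to $[0,\infty)$. The extended density is non-increasing within each period, so no interval of length $y$ has more mass than $[0,y]$. Its integral is therefore subadditive, and remains so when truncated at 1.

For each test, we build layers $0,\dots,r$, each consisting of one block of nodes per channel. The blocks of layer 0 are the relays, and the nodes of layer $r$ are the outputs. Let $\mu=1/(2r)$. We choose the weights so that, if the blocks of layer $t$ have active fractions $y_1,\dots,y_r$, then each node in block $a$ of layer $t+1$ receives weight
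$$(1-\mu)\,y_a+\frac\mu r\sum_{a'}y_{a'} . \tag{5.4}$$

Given the previous layer, the nodes of a block become active independently with a common probability. Call a test *typical* if the active fraction of each of its blocks in layers $1,\dots,r$ is within $\kappa$ of this probability. By Hoeffding's inequality, a block size depending only on $r$ makes each test typical with probability at least $1-\kappa$.

Suppose that a test is quiet and typical. Its fractions in layer 0 are at most $s$. Since (5.4) is an average, (5.3) shows inductively that all later activation probabilities are at most $1/r$ and all later fractions are at most $s$. We may therefore take $\phi_0=s+2\kappa=1/r+3\kappa$.

Suppose instead that the seed set is perfect. Consider a typical test, with channel $a^*$ fully active in layer 0. Block $a^*$ is then fully active in every layer, because its nodes receive weight at least $1-\mu$. We claim that all fractions in layer $t$ are at least $t/r-\kappa$. This is trivial for $t=0$. If it holds for some $t\le r-1$, then with $y=t/r-\kappa$, the weight (5.4) is at least
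$$y+\frac\mu r(1-y)\ \ge\ \frac tr-\kappa+\frac1{2r^3}\ \ge\ ts+\kappa .$$
The last step uses $(t+2)\kappa\le2r\kappa=1/(2r^3)$. By (5.3) and typicality, the claim holds for $t+1$. In particular, the fractions in layer $r$ are at least $1-\kappa$, and we may take $\phi_1=1-2\kappa$.

The ratio (5.2) is $(1/r+4\kappa)/(1-2\kappa)\le2/r$, which tends to 0. □

*Proof of Theorem 1.3(3).* Let each relay become active exactly when one of its candidates is active. This rule is a maximum of additive functions. Give each test one output, whose threshold function is the maximum over channels $a$ of the fraction of active relays for $(j,a)$. This is also a maximum of additive functions. With $\gamma=\eta=1/r$ and $r\ge3$, we may take $\phi_1=1$ and $\phi_0=3/r$. The ratio (5.2) is $4/r$. □

## 6 Competition without timing

Models of competing cascades usually let a node adopt whichever product reaches it first. Their outcome then depends on delays that have no effect on a single cascade. Traces offer a different rule.

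Suppose that each firm $i$ chooses a set $S_i$ of at most $k_i$ seeds, and let $S=\bigcup_iS_i$. A seed chosen by several firms is assigned to one of them uniformly at random. The ordinary cascade runs from $S$, and each active node adopts the product of its source. Nodes with source $\bot$ count for no firm. If $m(u)$ firms chose $u$, then firm $i$ has expected payoff
$$\sum_{u\in S_i}\frac{c(u,S)}{m(u)} .$$

Recall that a *coarse correlated equilibrium* is a distribution over strategy profiles under which no firm gains in expectation by switching to a fixed seed set. Mixed Nash equilibria are a special case.

**Theorem 6.1.** *For attributable threshold functions, on any directed network and with any number of firms:*

1. *the payoffs do not change if activations are subject to finite delays;*
2. *a firm's payoff does not increase when a rival adds seeds; and*
3. *in every coarse correlated equilibrium, the expected number of adopters is at least half of the maximum achievable with the firms' budgets.*

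*Proof.* Definition 3.2 refers only to the sets $A(S,B)$. Each is a smallest closed set, and so does not depend on when activations take place. This proves the first part. The second follows from (2.2) for $c$, since adding seeds can only enlarge $S$ and the numbers $m(u)$.

For the third, let $(O_i)$ be an optimal profile, with union $O$. If firm $i$ switches to $O_i$, the resulting seed set is contained in $S\cup O$, and firm $i$ is the only firm to choose the nodes of $O_i\setminus S$. By (2.2), it earns at least $\sum_{o\in O_i\setminus S}c(o,S\cup O)$. By Lemma 4.1, these amounts sum to at least $\sigma(O)-\sigma(S)$. The actual payoffs sum to at most $\sigma(S)$. Adding up the equilibrium conditions therefore gives $\mathbb E\,\sigma(S)\ge\sigma(O)-\mathbb E\,\sigma(S)$. □

The rule is counterfactual: a node takes the product that a chosen neighbor would have held in its absence. On a network with cycles, two nodes may each trace through the other, so the traces need not fit together into a single forest. For uniform Linear Threshold models with weights summing to at most 1, Lemma 3.3 shows that the payoffs agree with those obtained by passing products along live edges.

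## 7 Conclusions

Constant-factor influence maximization does not require submodularity. It is enough that each individual's adoption can be credited to its neighbors in a way that does not reward crowding. This property passes from individuals to arbitrary networks, and the optimal approximation factor for the resulting class is $1/2$.

Our results determine the best guarantee for whole classes of distributions, and they leave open the best guarantee for each single one. A fixed star-shaped distribution may admit a factor above $1/2$. The hard distribution in Theorem 1.3(2) depends on $\varepsilon$, so a fixed subadditive distribution may still admit a constant of its own on arbitrary networks.

We have also made no attempt to optimize the running time. A trace as defined here simulates the cascade again at every step, and a faster way to sample traces would be needed for very large networks.
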